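# THE OPTIMAL DETERMINISTIC RATE OF INERTIAL SUBGRADIENT PROJECTION FOR SMOOTH STAR-CONVEX SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

This paper treats non-convex split feasibility problems described by nonnegative functions which have Lipschitz gradients and are star-convex about a solution. Put $\kappa=LR^2/\varepsilon$, where $L$ is the smoothness constant of the total violation, $R$ bounds the initial distance to that solution and $\varepsilon$ is the accuracy. We construct a deterministic inertial subgradient projection algorithm which uses neither $L$, $R$ nor the matrix norm and needs $O(\sqrt{\kappa\ln\kappa})$ evaluations. We prove that, in sufficiently high dimension, no deterministic first-order method has a better order. This also determines the dimension-free deterministic complexity of smooth star-convex minimization, for which the known bounds were $\sqrt\kappa$ and $\sqrt\kappa\ln\kappa$, and separates it from the randomized complexity.

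**Keywords:** non-convex split feasibility problem, inertial technique, subgradient projection, star-convex function, oracle complexity.

**MSC2020:** 47J25, 65K10, 90C26, 90C60.

## 1. Introduction

Our subject is the split feasibility problem (SFP)

$$\text{find } x\in C \text{ with } Ax\in Q, \tag{1}$$

for closed sets $C\subset\mathbb R^n$, $Q\subset\mathbb R^m$ and an $m\times n$ matrix $A$.

Censor and Elfving [4] introduced (1) for convex sets. Its basic solver is Byrne's CQ algorithm [2],

$$x_{k+1}=P_C\big(x_k-\varsigma A^T(I-P_Q)Ax_k\big),\qquad 0<\varsigma<2/\|A\|^2 .$$

For level sets $C_0=\{c\le0\}$ and $Q_0=\{q\le0\}$, Yang [20] projected instead onto the half-space

$$\{u: c(x_k)+\langle\phi_k,u-x_k\rangle\le0\},\qquad \phi_k\in\partial c(x_k), \tag{2}$$

and onto its analogue for $q$. López et al. [13] removed $\|A\|$ from the method by a step-size of Polyak's type [18],

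$$\varsigma_k=\lambda_k\frac{f(x_k)}{\|\nabla f(x_k)\|^2}, \tag{3}$$

where $f$ measures the violation. Dang, Sun and Xu [7] added inertia to Yang's method, and Guo [10] introduced $S$-subgradients in order to admit non-convex $c$ and $q$. Chen, Chen and Yin [6] asked whether subgradient projections, inertial acceleration and (3) can be combined. They analyzed the convergence of such a scheme for $S$-subdifferentiable functions, under a summability condition on the inertial terms.

Two aims of that work remain to be met. It gives no rate, so it does not show that inertia accelerates anything. Also, its hypotheses force the sets $C_0$ and $Q_0$ to be convex (Remark 2.1). The methods of [5, 9] do admit non-convex sets, but their general guarantees concern stationary points.

The property that controls the iterates in [6] is that a solution lies in every half-space (2). For nonnegative differentiable functions it reads

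$$c(x)\le\langle\nabla c(x),x-x^*\rangle,\qquad q(y)\le\langle\nabla q(y),y-Ax^*\rangle\qquad\text{for all }x,y. \tag{4}$$

This is star-convexity in the sense of Nesterov and Polyak [17]. It allows arbitrary closed sets that are star-shaped about $x^*$ and $Ax^*$ (Lemma 2.4). We are led to the following problem.

**Question:** If $c$ and $q$ have Lipschitz gradients and satisfy (4), how fast can an inertial method with step-sizes of the form (3) be? Can it reach the accelerated rate of the convex case?

Let $f=c+q\circ A$ have an $L$-Lipschitz gradient, let $\|x_0-x^*\|\le R$, and put $\kappa=LR^2/\varepsilon$. For convex $f$, finding a point with $f\le\varepsilon$ takes $\Theta(\sqrt\kappa)$ evaluations of $f$ and $\nabla f$ [14, 15]. Deng, Lan and Lin [8] attain this order with Polyak-type steps and no knowledge of $L$.

For star-convex $f$, $O(\sqrt\kappa)$ iterations suffice if exact line searches are free [16]. The closest earlier work is that of Hinder, Sidford and Sohoni [11], who count all evaluations. For deterministic methods they proved the upper bound $O(\sqrt\kappa\ln\kappa)$ and the lower bound $\Omega(\sqrt\kappa)$. Wang and Wibisono [19] removed the logarithm by randomization.

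We show that neither bound of [11] is sharp. The dimension-free deterministic complexity is

$$\Theta\big(\sqrt{\kappa\ln\kappa}\big).$$

Theorem 3.1 attains this order by inertial steps and relaxed subgradient projections, with no problem constant as input. On convex problems the same algorithm needs only $O(\sqrt\kappa)$ evaluations. Theorem 3.2 gives the matching lower bound for every deterministic first-order method, in dimension of order $\sqrt{\kappa\ln\kappa}$ or more.

As in [8], our algorithm keeps its momentum in an auxiliary point which is projected onto half-spaces. As in [11], it finds the inertial parameter by bisection. The new step moves the bisection interval off its line whenever the gradient grows. The lower bound uses the resisting oracle of [14], the quadratic chain of [15] and the non-convex chain of [3]. Its new ingredients are an interpolation lemma for star-convex functions and a perturbation spread over logarithmically many scales.

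## 2. Preliminaries

Norms are Euclidean, $t^+=\max\{t,0\}$, and $d_D$ is the distance to a set $D$. A function is *$L$-smooth* if its gradient is $L$-Lipschitz. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

**Definition 2.1.** *A point $x^*$ is a centre of a differentiable function $f:\mathbb R^n\to\mathbb R$ if*

$$f(x)\le\langle\nabla f(x),x-x^*\rangle\quad\text{whenever } f(x)>0 .$$

*A differentiable function $g$ is star-convex if one of its minimizers is a centre of $g-\min g$.*

If $x^*$ is a centre, then $f(x^*)\le0$, and $\nabla f(x)\ne0$ wherever $f(x)>0$.

**Lemma 2.1** ([1, 15]). *(i) If $f$ is $L$-smooth, then*

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2 .$$

*If also $f\ge0$, then $\|\nabla f\|^2\le2Lf$.*

*(ii) A finite convex function $W$ is $2\Lambda$-smooth if and only if its conjugate is $\frac1{2\Lambda}$-strongly convex. In that case $W-\frac\Lambda2\|\cdot\|^2$ is $\Lambda$-smooth.*

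**Definition 2.2.** *For $\nabla f(x)\ne0$ and $\lambda\ge0$, the relaxed subgradient projection of $x$ is*

$$G(x,\lambda)=x-\lambda\frac{\nabla f(x)}{\|\nabla f(x)\|^2}.$$

This is the step (3) with relaxation $\lambda/f(x)$.

**Lemma 2.2.** *If $x^*$ is a centre of $f$, $f(x)>0$ and $0\le\lambda\le2f(x)$, then $\|G(x,\lambda)-x^*\|\le\|x-x^*\|$.*

*Proof.* Expanding the square shows that the squared distance decreases by at least $\lambda(2f(x)-\lambda)/\|\nabla f(x)\|^2$. □

We also need a regularization in the manner of Lasry and Lions [12]. By a *$\Lambda$-paraboloid* we mean an affine function minus $\frac\Lambda2\|\cdot\|^2$.

**Lemma 2.3.** *Let $\mathcal F$ be a non-empty family of nonnegative $\Lambda$-smooth functions. Suppose that with each $F$ it contains $\theta^{-2}F(x^*+\theta(\cdot-x^*))$ for all $\theta\ge1$. Let $f$ be the supremum of the $\Lambda$-paraboloids lying below every member of $\mathcal F$. Then $f$ is nonnegative and $\Lambda$-smooth, and*

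$$\langle\nabla f(x),x-x^*\rangle\ge2f(x)\quad\text{for all }x. \tag{5}$$

*Proof.* Take $x^*=0$. Each $F+\frac\Lambda2\|\cdot\|^2$ is convex and $2\Lambda$-smooth. Its conjugate is $\frac1{2\Lambda}$-strongly convex and at most $\frac1{2\Lambda}\|\cdot\|^2$. The supremum $V$ of these conjugates has the same two properties, and $f+\frac\Lambda2\|\cdot\|^2=V^*$ by the definition of $f$. Hence $f\ge0$, and $f$ is $\Lambda$-smooth by Lemma 2.1(ii).

If a $\Lambda$-paraboloid $\pi$ lies below $\mathcal F$, then so does the $\Lambda$-paraboloid $\theta^2\pi(\cdot/\theta)$ for $\theta\ge1$. Thus $f(\theta x)\ge\theta^2f(x)$. Differentiating at $\theta=1$ gives (5). □

**Lemma 2.4.** *A closed set $D\ni x^*$ is star-shaped about $x^*$ if and only if it is the zero set of a nonnegative $1$-smooth function $c$ with centre $x^*$. One can choose $c$ with $\frac14d_D^2\le c\le\frac12d_D^2$.*

*Proof.* Such a function is nondecreasing along rays from $x^*$, so its zero set is star-shaped. Conversely, apply Lemma 2.3 to the functions $\frac12\|\cdot-w\|^2$, $w\in D$. For each $x$, the paraboloid $\frac14d_D^2(x)-\frac12\|\cdot-x\|^2$ lies below all of them. This gives the lower bound, and the upper bound is immediate. □

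**Remark 2.1.** In [6], the function $c+\frac r2d_S^2$ has a Fenchel subgradient at every point, so it is convex. It is also assumed there that $C_0\subset S$. Hence $C_0=\{c+\frac r2d_S^2\le0\}$ is convex, and the same holds for $Q_0$.

## 3. Split Feasibility Problem in the Star-convex Case

### 3.1. Notions

We study (1) for $C=C_0$ and $Q=Q_0$ under the following assumptions.

- The functions $c$ and $q$ are nonnegative, $c$ is $L_c$-smooth and $q$ is $L_q$-smooth.
- Some point $x^*$ satisfies (4), and $\|x_0-x^*\|\le R$.

Put

$$f(x)=c(x)+q(Ax),\qquad L=L_c+L_q\|A\|^2. \tag{6}$$

Then $f$ is $L$-smooth with centre $x^*$, its zeros are the solutions of (1), and $f(x_0)\le LR^2/2$. Every consistent convex SFP is included, with $c=\frac12d_C^2$ and $q=\frac12d_Q^2$.

An *evaluation* returns $f(x)$ and $\nabla f(x)$ at one point. For (6) it costs one product with $A$, one with $A^T$, and one value and gradient of each of $c$ and $q$. A *deterministic method* chooses each evaluation point as an arbitrary function of the earlier answers. Its output counts as an evaluation point.

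### 3.2. Convergence analysis

The algorithm works in phases, each of which at least halves $f$. It keeps a current point $u$ and an auxiliary point $z$. The vector $z-u$ is the inertial direction.

**Algorithm 3.1.** Given $x_k$, stop if $f(x_k)\le0$. Otherwise begin a phase with

$$\eta=f(x_k)/2,\qquad u=z=x_k,\qquad T=4 .$$

As soon as an evaluated point has $f\le\eta$, call it $x_{k+1}$ and end the phase. Until then, repeat the search described below. For the current $T$ and $z$, write

$$\delta=\frac\eta T,\qquad t_j=\frac{2^{1-j}}T,\qquad I_j(x)=x+(1-e^{-t_j})(z-x),\qquad s_j(x)=\frac{f(I_j(x))-f(x)}{\eta t_j}.$$

A *search* starts from $a_0=u$ and runs through levels $j=0,1,\dots$. At level $j$, put $b_j=I_j(a_j)$ and $\sigma_j=s_j(a_j)$, and proceed as follows.

**(a) Descent.** Let $\ell_j=\max\{\eta,\,f(u)-(j+1)\delta\}$ and $p=G\big(b_j,\,2(f(b_j)-\ell_j)^+\big)$. If $f(p)\le\ell_j$, replace $u$ by $p$ and end the search.

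**(b) Projection.** Let $d_j=f(b_j)+\langle\nabla f(b_j),z-b_j\rangle$. If $d_j\ge\eta(1+\sigma_j^+)/4$, replace $z$ by

$$z-d_j\frac{\nabla f(b_j)}{\|\nabla f(b_j)\|^2}$$

and end the search.

**(c) Bisection.** Let $w=I_{j+1}(a_j)$ and $w'=G(w,\,2^{-(j+1)/2}\delta)$. The points $a_j$ and $w$ are candidates. The point $w'$ is a candidate if $f(w')\le f(w)$ and $s_{j+1}(w')\ge j+1$. Let $a_{j+1}$ be the first candidate with the largest value of $s_{j+1}$.

Whenever a total of $2T$ levels has been run with the current $T$, drop any unfinished search and double $T$.

A level costs at most five evaluations.

**Theorem 3.1.** *Let $f$ be $L$-smooth with centre $x^*$, and assume $\|x_0-x^*\|\le R$ and $f(x_0)\le LR^2$. Let $\mu\in[0,L]$ be such that $f+\frac\mu2\|\cdot\|^2$ is convex; $\mu=L$ always qualifies. For $0<\varepsilon\le LR^2/2$ and $\kappa=LR^2/\varepsilon$, Algorithm 3.1 produces an iterate with $f(x_k)\le\varepsilon$ within*

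$$O\Big(\sqrt{\kappa\,\ln\big(e+\tfrac\mu L\sqrt\kappa\big)}\Big)$$

*evaluations. This is $O(\sqrt{\kappa\ln\kappa})$ in general and $O(\sqrt\kappa)$ for convex $f$.*

*If the algorithm does not stop, then $\{x_k\}$ is bounded and its cluster points satisfy $f\le0$. For convex $f$ the whole sequence converges.*

*Proof.* Fix a phase. While it lasts, all evaluated points have $f>\eta$, so every step is well defined.

*Step 1: the points stay in a ball.* The point $I_j(x)$ lies between $x$ and $z$. Both uses of $G$ satisfy the hypothesis of Lemma 2.2. Step (b) projects $z$ onto the half-space

$$\{y:f(b_j)+\langle\nabla f(b_j),y-b_j\rangle\le0\},$$

which contains $x^*$. By induction, all points of the phase lie within distance $\|x_k-x^*\|\le R$ of $x^*$.

*Step 2: a first gradient bound.* Fix a search. In Steps 2–4, $j$ denotes a level at which (a) does not end the search.

At level $0$ we have $f(b_0)>f(u)-\delta$ and $\eta t_0=2\delta$, so $\sigma_0>-\frac12$. For $j\ge1$, let $w$ and $w'$ be the points used to choose $a_j$. Since $I_j(w)=b_{j-1}$,

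$$s_j(a_{j-1})+s_j(w)=2\sigma_{j-1}. \tag{7}$$

It follows that

$$-\tfrac12<\sigma_0\le\sigma_1\le\dots\le\sigma_j . \tag{8}$$

Either $a_j=a_{j-1}$, or $f(a_j)\le f(w)\le f(a_{j-1})+\eta t_j\sigma_j$. Summing and using (8), we get

$$f(b_j)\le f(u)+\eta\sigma_j^+\Big(t_j+\sum_{i=1}^jt_i\Big)=f(u)+2\delta\sigma_j^+ .$$

Put $\Delta=f(b_j)-\ell_j>0$. By Lemma 2.1(i),

$$f(b_j)-\Delta<f(p)\le f(b_j)-2\Delta+\frac{2L\Delta^2}{\|\nabla f(b_j)\|^2},$$

so $\|\nabla f(b_j)\|^2<2L\Delta$. With $\gamma_j=\|\nabla f(b_j)\|/\sqrt{L\delta}$, this gives

$$\gamma_j^2\le2(j+1+2\sigma_j^+). \tag{9}$$

*Step 3: removing $j$ from (9).* Let $\rho_j=\sqrt{8j}\,(4j+3)2^{-j/2}$. We claim that, for $j\ge1$,

$$\gamma_j\le\max\Big\{\sqrt{6(1+\sigma_j^+)},\ \gamma_{j-1}+\rho_j\Big\}. \tag{10}$$

This is clear if $\gamma_j<1$, and it follows from (9) if $\sigma_j\ge j$. Assume therefore that $\gamma_j\ge1$ and $\sigma_j<j$. Then $w'$ was not a candidate. If $a_j=w$, then $b_j=b_{j-1}$ and (10) holds.

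It remains to treat $a_j=a_{j-1}$, in which case $b_j=w$. Put $\lambda=2^{-j/2}\delta$. Then

$$\|w'-w\|=\frac{\lambda}{\gamma_j\sqrt{L\delta}},\qquad L\|w'-w\|^2\le2^{-j}\delta,\qquad I_j(w')=b_{j-1}+e^{-t_j}(w'-w).$$

The two sides of Lemma 2.1(i) give

$$f(w')\le f(w)-\lambda+2^{-j-1}\delta,\qquad f(I_j(w'))\ge f(b_{j-1})-\lambda\frac{\gamma_{j-1}}{\gamma_j}-2^{-j-1}\delta. \tag{11}$$

In particular $f(w')\le f(w)$. As $w'$ was not a candidate, $s_j(w')<j$. By (7) and (8), $s_j(w)>-1-j$. Subtracting the inequalities in (11), we obtain

$$\lambda\Big(1-\frac{\gamma_{j-1}}{\gamma_j}\Big)-2^{-j}\delta\le\eta t_j\big(s_j(w')-s_j(w)\big)\le2^{1-j}\delta\,(2j+1).$$

Thus $\gamma_j-\gamma_{j-1}\le(4j+3)2^{-j/2}\gamma_j$. Since $\gamma_j\le\sqrt{8j}$ by (9), the claim follows.

The number $\beta=\sqrt6+\sum_{j\ge1}\rho_j$ is finite. From (8), (10) and the case $j=0$ of (9),

$$\|\nabla f(b_j)\|^2\le\beta^2L\delta\,(1+\sigma_j^+). \tag{12}$$

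*Step 4: the length of a search.* We have $a_j-b_j=(e^{t_j}-1)(b_j-z)$ and

$$f(a_j)\ge f(b_j)+\langle\nabla f(b_j),a_j-b_j\rangle-\tfrac\mu2\|a_j-b_j\|^2 .$$

Using $t_j\le e^{t_j}-1\le2t_j$, $\|b_j-z\|\le2R$ and (8), we get

$$d_j\ge\eta+\frac{t_j}{e^{t_j}-1}\eta\sigma_j-4\mu R^2t_j\ge\frac\eta2(1+\sigma_j^+)-4\mu R^2t_j .$$

So (b) ends the search once $2^j\ge32\mu R^2/(\eta T)$. Put $\kappa_k=LR^2/\eta\ge2$. If $T\ge\sqrt{\kappa_k}$, every search has at most

$$J=7+\log_2\big(1+\tfrac\mu L\sqrt{\kappa_k}\big)$$

levels.

*Step 5: counting.* Suppose that $T\ge8\beta\sqrt{\kappa_kJ}$ and that $2T$ levels are run with this $T$ without ending the phase.

A search ended by (a) at level $j$ lowers $f(u)$ by at least $(j+1)\delta$. Since $\eta<f(u)\le2\eta$, such searches contain fewer than $T$ levels in all.

By (12), a search ended by (b) lowers $\|z-x^*\|^2$ by at least

$$\frac{d_j^2}{\|\nabla f(b_j)\|^2}\ge\frac{\eta T}{16\beta^2L}.$$

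So there are at most $16\beta^2\kappa_k/T$ such searches. Allowing for one unfinished search and using $J\le8\kappa_k$, we find

$$2T\le T+J+\frac{16\beta^2\kappa_kJ}{T}\le T+\frac T2+\frac T4,$$

a contradiction. Since $T$ doubles, the phase costs $O(\sqrt{\kappa_kJ})$ evaluations.

Finally, $\kappa_{k+1}\ge2\kappa_k$, and $\kappa_k<2\kappa$ as long as $f(x_k)>\varepsilon$. Summing a geometric series gives the stated bound.

The assertion on cluster points follows from Step 1 and $f(x_k)\le2^{-k}f(x_0)$. If $f$ is convex, a cluster point is itself a centre. Its distance to $x_k$ is then nonincreasing by Step 1, so the sequence converges to it. □

### 3.3. Optimality

The next lemma shows that an adversary need only respect inequality (5) at the evaluation points. One unexplored direction is enough to restore it everywhere else.

**Lemma 3.1.** *Let $F:\mathbb R^n\to[0,\infty)$ be $L$-smooth, let $e$ be a unit vector, and let $z\perp e$ and $R>0$. Let $X$ be a set of points $x$ such that*

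$$x\perp e,\qquad\nabla F(x)\perp e,\qquad\|x-z\|\le7R,\qquad\langle\nabla F(x),x-z\rangle\ge2F(x).$$

*Put $x^*=z+\frac R2e$ and $\Lambda=23000L$. There is a nonnegative $\Lambda$-smooth function which satisfies (5) and has the same values and gradients as $F$ on $X$.*

*Proof.* Let $\Pi$ be the projection onto $e^\perp$, and put

$$\tilde F(y)=F(\Pi y)+200L\langle e,y\rangle^2 .$$

Let $f$ be given by Lemma 2.3 for the family $\theta^{-2}\tilde F(x^*+\theta(\cdot-x^*))$, $\theta\ge1$.

Fix $x\in X$ and write $g=\nabla F(x)$. From $\|g\|^2\le2LF(x)\le7LR\|g\|$ we get $\|g\|\le7LR$ and $F(x)\le\frac{49}2LR^2$. For $\theta=1+s\ge1$, put

$$x_\theta=x^*+\theta(x-x^*)=x+s(x-z)-\tfrac{sR}2e .$$

Then

$$\tilde F(x_\theta)\ge(1+2s)F(x)-\tfrac{49}2LR^2s^2+50LR^2s^2\ge\theta^2F(x)+LR^2s^2,$$

and $\|\nabla\tilde F(x_\theta)-\theta g\|\le(7+7+200)LRs$. Since $\tilde F+\frac L2\|\cdot\|^2$ is convex, every $v$ satisfies

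$$\begin{aligned}\tilde F(x_\theta+v)&\ge\theta^2F(x)+\theta\langle g,v\rangle+LR^2s^2-214LRs\|v\|-\tfrac L2\|v\|^2\\&\ge\theta^2F(x)+\theta\langle g,v\rangle-\tfrac\Lambda2\|v\|^2 .\end{aligned}$$

Taking $v=\theta(y-x)$ shows that the paraboloid

$$\pi(y)=F(x)+\langle g,y-x\rangle-\tfrac\Lambda2\|y-x\|^2$$

lies below the whole family. Hence $\pi\le f\le\tilde F$. Both outer functions have value $F(x)$ and gradient $g$ at $x$, so $f$ does too. □

**Theorem 3.2.** *There are absolute constants $\alpha_*>0$ and $T_*$ with the following property. Let $T\ge T_*$ and $n\ge3T+1$ be integers, and let $L,R>0$. For every deterministic method on $\mathbb R^n$ there is a nonnegative $L$-smooth function $f$, satisfying (5) for some $x^*$ with $\|x^*\|\le R$, such that the first $T$ evaluation points obey*

$$f(x_i)\ge\alpha_*\,\frac{LR^2\ln T}{T^2},\qquad i=1,\dots,T .$$

*Proof.* By scaling, it is enough to construct an $O(T^2/\ln T)$-smooth example with $\|x^*\|=O(1)$ and $f(x_i)=\Omega(1)$. We call $x_1,\dots,x_T$ the *queries*, and take $T$ larger than an absolute constant wherever needed.

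*Step 1: two chains.* Fix infinitely differentiable functions $\chi$ and $\Phi$ on $\mathbb R$ as follows.

- The function $\chi$ is nonincreasing, equals $1$ on $(-\infty,\frac12]$, equals $0$ on $[1,\infty)$, and has $|\chi'|\le4$.
- The function $\Phi$ is nondecreasing, vanishes on $(-\infty,-2]$, is constant on $[2,\infty)$, and has $\Phi'=1$ on $[-1,1]$.

Put $\Psi=1-\chi$. Following [3], define for $y\in\mathbb R^T$, with $y_0=1$,

$$H(y)=\sum_{j=1}^T\big[\Psi(-y_{j-1})\Phi(-y_j)-\Psi(y_{j-1})\Phi(y_j)\big].$$

Its Hessian is tridiagonal with bounded entries, so $H$ is $O(1)$-smooth. Moreover,

$$-\partial_jH=\Psi(-y_{j-1})\Phi'(-y_j)+\Psi(y_{j-1})\Phi'(y_j)+\Psi'(-y_j)\Phi(-y_{j+1})+\Psi'(y_j)\Phi(y_{j+1}),$$

where the last two terms are absent for $j=T$. Thus $\partial_jH$ is bounded and nonpositive, and it vanishes for $|y_j|\ge2$. Choose an absolute constant $\alpha\ge2$ such that

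$$|H(y)|\le(\alpha-1)T,\qquad\Big|\sum_jy_j\,\partial_jH(y)\Big|\le(\alpha-1)T .$$

By looking at the first $j$ with $|y_j|<1$, we also see that

$$y_T=0\ \Longrightarrow\ \partial_jH(y)\le-1\ \text{ for some }j. \tag{13}$$

Set

$$R=10\alpha,\qquad N=\lfloor\tfrac14\log_2T\rfloor,\qquad K=\Big\lfloor\frac N{32000\,\alpha^3}\Big\rfloor,\qquad r=T^{-8/5},\qquad r_l=2^{-l}r\quad(1\le l\le N).$$

Then $K=\Theta(\ln T)$.

Orthonormal vectors $e_1,e_1',\dots,e_T,e_T'$ will be chosen in Step 3. Write

$$v_j(x)=\sqrt T\,\langle e_j,x\rangle,\qquad y_j(x)=\sqrt{T^3/K}\,\langle e_j',x\rangle,\qquad v_0=1,$$

and define

$$P(x)=\frac TK\sum_{j=1}^T(v_{j-1}-v_j)^2,\qquad B(x)=\frac1TH(y(x)).$$

Both functions are $O(T^2/K)$-smooth.

Let $\omega(v)=\Phi(8v-4)$. Its derivative is nonnegative, is supported in $[\frac14,\frac34]$, and equals $8$ on $[\frac38,\frac58]$. Put

$$\tau(x)=\frac KT\sum_{j=1}^T\omega(v_j),\qquad\nu(x)=\frac KT\sum_{j=1}^T\omega'(v_j)(1-v_j)\ge0 .$$

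The norms of $\nabla\tau$, $\nabla^2\tau$ and $\nabla\nu$ are $O(K)$. We have

$$v_T(x)=0\ \text{ and }\ P(x)\le\alpha\quad\Longrightarrow\quad\nu(x)\ge\frac1{11\alpha}. \tag{14}$$

Indeed, let $j_2$ be the first index with $v_{j_2}<\frac38$, and let $j_1$ be the last earlier index with $v_{j_1}>\frac58$. The Cauchy–Schwarz inequality gives $j_2-j_1\ge T/(16K\alpha)$. Hence at least $T/(32K\alpha)$ indices lie strictly between them, and each contributes at least $3K/T$ to $\nu$.

*Step 2: the perturbation.* Introduce the metric

$$d(x,x')=\big(\|x-x'\|^2+(\tau(x)-\tau(x'))^2\big)^{1/2}.$$

Call an index $i$ *free* if fewer than $K$ indices $i'<i$ satisfy $d(x_i,x_{i'})\le2r$. Call a pair $(i,l)$ *active* if $i$ is free and $d(x_i,x_{i'})\ge r_l$ for all $i'<i$. Define

$$h(x)=\frac1N\sum_{(i,l)\text{ active}}\frac{\tau(x_i)-\tau(x)}{1+\nu(x_i)}\;\chi\Big(\frac{d(x,x_i)}{r_l}\Big). \tag{15}$$

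For any $x$, at most $K$ free indices satisfy $d(x,x_i)\le r$, since otherwise the last of them would not be free. So at most $KN$ terms of (15) matter at any point.

Each term is at most $r$ in absolute value. As a function of $(x,\tau)\in\mathbb R^{n+1}$, it has gradient $O(1)$ and Hessian $O(1/r_l)$. By the chain rule and $r_N\ge T^{-37/20}$,

$$|h|\le Kr,\qquad\|\nabla^2h\|=O(K^3T^{37/20})=O(T^2/K).$$

Consequently

$$E=P+B+100\alpha^2h$$

is $O(T^2/K)$-smooth and satisfies $|E-P|\le\alpha$. In particular $E\ge-\alpha$.

Let $\varphi(t)=\frac12e^{2t}$ for $t\le0$ and $\varphi(t)=t+\frac12$ for $t\ge0$, and put

$$F=\varphi(E-2\alpha)\ \ge\ \tfrac12e^{-6\alpha}. \tag{16}$$

We have $0<\varphi'\le1$, while $0\le\varphi''\le2$ on $(-\infty,0)$ and $\varphi''=0$ on $(0,\infty)$. On $\{E\le2\alpha\}$, Lemma 2.1(i) applied to $E+\alpha$ gives $\|\nabla E\|^2=O(T^2/K)$. Hence $F$ is $L_0$-smooth for some $L_0=O(T^2/K)$ with $L_0\ge1$. This constant can be fixed in advance, independently of the queries and of the orthonormal vectors.

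*Step 3: the resisting oracle.* Put

$$\Lambda=23000L_0,\qquad\vartheta(x)=\chi\Big(\frac{\|x\|}{6R}\Big),\qquad\psi(x)=\big((\|x\|-2R)^+\big)^2 .$$

When the method presents $x_i$, choose $e_i$ and $e_i'$ orthogonal to $x_1,\dots,x_i$ and to the vectors chosen earlier. Answer with the value and gradient of $\vartheta F+60\Lambda\psi$ at $x_i$.

This answer does not depend on later choices. First, $v_j(x_i)=y_j(x_i)=0$ for $j\ge i$. So the values of $P,B,\tau,\nu$ at $x_i$ are already determined, and their gradients involve only $e_j,e_j'$ with $j\le i$. Second, by the definition of an active pair, every term of (15) belonging to a later query vanishes at $x_i$ together with its gradient.

*Step 4: choosing $z$.* After all $T$ queries have been made, call a query $x$ *sparse* if at most $K$ indices $i$ satisfy $d(x,x_i)\le3r$. Call it *crowded* otherwise.

Take a maximal family of crowded queries whose mutual $d$-distances exceed $6r$. Their balls of radius $3r$ are disjoint, so the family has at most $T/K$ members. For each member choose an index $j$ as in (13), and let $\mathcal J$ be the set of chosen indices.

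Every crowded query $x$ is within $6r$ of a member. The corresponding vectors $y$ are then within $6T^{-1/10}$ of each other. Since $H$ is $O(1)$-smooth,

$$x\text{ crowded}\ \Longrightarrow\ \partial_jH(y(x))\le-\tfrac12\ \text{ for some }j\in\mathcal J. \tag{17}$$

Define

$$z=\frac1{\sqrt T}\sum_{j=1}^Te_j+4\alpha\sqrt{\frac KT}\sum_{j\in\mathcal J}e_j' .$$

Then $\|z\|^2\le1+16\alpha^2$, so $\|z\|\le R/2$. Also $v_j(z)=1$ for all $j$, while $y_j(z)$ equals $4\alpha T$ for $j\in\mathcal J$ and $0$ otherwise.

*Step 5: the inequality at the queries.* Fix a query $x$ with $\|x\|\le6R$, so that $\|x-z\|\le7R$. For a function $U$, write $DU=\langle\nabla U(x),x-z\rangle$. Direct computation gives

$$DP=2P(x),\qquad D\tau=-\nu(x),\qquad DB\ge1-\alpha-4\alpha\sum_{j\in\mathcal J}\partial_jH(y(x)). \tag{18}$$

Now differentiate (15). If $d(x,x_i)\le r$, then $|\nu(x)-\nu(x_i)|\le1$. So the derivative of the first factor of a term contributes at least

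$$\frac{\nu(x)}{2+\nu(x)}\,\chi\Big(\frac{d(x,x_i)}{r_l}\Big).$$

The derivative of the second factor vanishes unless $r_l/2<d(x,x_i)<r_l$. In that case $|\tau(x)-\tau(x_i)|\le r_l$ and $|D\,d(\cdot,x_i)|\le7R+\nu(x)$, so its contribution has absolute value at most

$$\frac{4(7R+\nu(x))}{1+\nu(x_i)}\le32R .$$

This happens for at most $K$ free indices $i$, and for at most one $l$ for each of them. Since $100\alpha^2\cdot32RK/N\le1$, we obtain

$$100\alpha^2Dh\ge100\alpha^2\frac{\nu(x)}{2+\nu(x)}\,S-1,\qquad S=\frac1N\sum_{(i,l)\text{ active}}\chi\Big(\frac{d(x,x_i)}{r_l}\Big)\ge0. \tag{19}$$

We claim that $S\ge\frac12$ if $x$ is sparse. In that case every $i$ with $d(x,x_i)\le r$ is free. Discard each $l$ for which some $i$ satisfies $r_l/2<d(x,x_i)<2r_l$. At most $K$ indices $i$ can do this, each for at most two values of $l$.

For a remaining $l$, let $i$ be the first index with $d(x,x_i)\le r_l/2$. It exists because $x$ is a query. Every earlier query is at distance at least $2r_l$ from $x$, hence at least $r_l$ from $x_i$. So $(i,l)$ is active, and its cutoff equals $1$ at $x$. Thus $S\ge1-2K/N\ge\frac12$, as claimed.

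By (18) and (19), we always have

$$DE\ge2P(x)-\alpha\ge2E(x)-3\alpha. \tag{20}$$

We also have $DE\ge\alpha$, by the following three cases.

- If $P(x)>\alpha$, this follows from (20).
- If $x$ is crowded, (17) adds $2\alpha$ to the first bound in (20).
- If $x$ is sparse and $P(x)\le\alpha$, then (14) gives $\nu(x)/(2+\nu(x))\ge1/(23\alpha)$. As $S\ge\frac12$, (19) again adds at least $2\alpha$.

Put $t=E(x)-2\alpha$. If $t\le0$, then $DF=2F(x)\,DE\ge2F(x)$. If $t\ge0$, then (20) gives $DF=DE\ge2t+1=2F(x)$. In both cases

$$\langle\nabla F(x),x-z\rangle\ge2F(x). \tag{21}$$

*Step 6: the final function.* Since $n\ge3T+1$, some unit vector $e$ is orthogonal to all $x_i$, $e_i$ and $e_i'$. It is then orthogonal to $z$ and to every $\nabla F(x_i)$. By (21), Lemma 3.1 applies to the queries of norm at most $6R$. Let $f_0$ and $x^*$ be the function and point that it provides. Then $\|x^*\|\le R$. Put

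$$f=\vartheta f_0+60\Lambda\psi .$$

This function reproduces every answer of Step 3. Hence the method, when run on $f$, makes the queries $x_1,\dots,x_T$.

On the support of $\vartheta$ we have $0\le f_0\le\frac{49}2\Lambda R^2$ and $\|\nabla f_0\|\le7\Lambda R$. So $f$ is $O(\Lambda)$-smooth, and $\Lambda=O(T^2/\ln T)$.

Since $f_0$ satisfies (5), every $x$ satisfies

$$\langle\nabla f(x),x-x^*\rangle-2f(x)\ge f_0(x)\langle\nabla\vartheta(x),x-x^*\rangle+120\Lambda R\,(\|x\|-2R)^+ .$$

The first term on the right vanishes outside the shell $3R\le\|x\|\le6R$. In that shell it is at least $-115\Lambda R^2$, and the second term is at least $120\Lambda R^2$. Thus $f$ satisfies (5).

Finally, $f(x_i)\ge\frac12e^{-6\alpha}$ by (16) when $\|x_i\|\le3R$, and $f(x_i)\ge60\Lambda R^2\ge1$ otherwise. □

### 3.4. Consequences

**Corollary 3.1.** *As $\kappa=LR^2/\varepsilon\to\infty$, the deterministic evaluation complexity of each of the following tasks, taken in the worst case over all dimensions, is $\Theta(\sqrt{\kappa\ln\kappa})$.*

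*(i) Find $x$ with $c(x)+q(Ax)\le\varepsilon$ under the assumptions of Section 3.1.*

*(ii) Given $L$, $R$ and $\varepsilon$, find $x$ with $g(x)-\min g\le\varepsilon$, where $g$ is $L$-smooth and star-convex about a minimizer within distance $R$ of $x_0$. The value $\min g$ need not be known.*

*Proof.* Both lower bounds follow from Theorem 3.2 with $x_0=0$ and $T$ a small multiple of $\sqrt{\kappa\ln\kappa}$. For (i), take $A=I$, $c=0$ and $q=f$. The upper bound in (i) is Theorem 3.1.

For the upper bound in (ii), maintain an interval $[\ell,\ell+\Delta]$ containing $\min g$, together with a point where $g\le\ell+\Delta$. Initially $\Delta=LR^2/2$ and $\ell=g(x_0)-\Delta$. Run Algorithm 3.1 from $x_0$ on $f=g-\ell-\Delta/3$, for the number of evaluations that Theorem 3.1 prescribes for accuracy $\Delta/3$. Abort the run if a step is undefined.

If a point with $f\le\Delta/3$ is found, keep the lower two thirds of the interval. Otherwise $\min g>\ell+\Delta/3$, because in the opposite case $f$ would satisfy the hypotheses of Theorem 3.1. We then keep the upper two thirds. Stop when $\Delta\le\varepsilon$. The costs are bounded by a geometric series with sum $O(\sqrt{\kappa\ln\kappa})$. □

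The randomized method of [19] solves (ii) with probability at least $\frac12$ after $O(\sqrt\kappa)$ gradient evaluations. So on smooth star-convex problems in high dimension, randomization saves an unbounded factor.

The lower bound also applies to methods of CQ type that use exact projections.

**Corollary 3.2.** *Let $T\ge T_*$, $n\ge3T+1$, $R>0$, $C=\mathbb R^n$ and $Ax=(x,0)\in\mathbb R^{n+1}$. Consider a deterministic method that learns about $Q$ only through the points $P_Q(Ax_i)$. There is a closed set $Q$, star-shaped about $Ax^*$ for some solution $x^*$ with $\|x^*\|\le R$, such that these projections are unique and*

$$d_Q(Ax_i)\ge\sqrt{\alpha_*}\,\frac{R\sqrt{\ln T}}{T},\qquad i=1,\dots,T .$$

*Proof.* For a nonnegative $1$-smooth $f$ satisfying (5), define the closed set

$$Q=\{w\in\mathbb R^n\times[0,\infty):\ \|Ay-w\|^2\ge f(y)\text{ for all }y\}.$$

Integrating (5) gives $f(x^*+\theta(y-x^*))\ge\theta^2f(y)$ for $\theta\ge1$. Hence $w\in Q$ implies $Ax^*+(w-Ax^*)/\theta\in Q$. By Lemma 2.1(i), the point

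$$w(x)=\Big(x-\tfrac12\nabla f(x),\ \big(f(x)-\tfrac14\|\nabla f(x)\|^2\big)^{1/2}\Big)$$

belongs to $Q$, and $\|Ax-w(x)\|^2=f(x)$. So $Q$ is star-shaped about $Ax^*$ and $d_Q^2(Ax)=f(x)$.

For any nearest point $w$, the function $\|A\cdot{}-w\|^2$ touches $f$ from above at $x$, which forces $w=w(x)$. Thus each projection is computed from one evaluation of $f$, and Theorem 3.2 applies. □

For convex $Q$, in contrast, Nesterov's method [15] applied to $d_Q^2\circ A$ gives a residual $O(R/T)$.

## 4. Conclusion

For nonnegative constraint functions with Lipschitz gradients, inertia and norm-free subgradient projections give acceleration whenever one solution lies in all the half-spaces (2). The sets need not be convex. In high dimension, giving up convexity costs a deterministic method a factor of order exactly $\sqrt{\ln\kappa}$.

We have not tried to optimize the absolute constants, and those in the lower bound are very large. Two questions are left open. The first is whether Corollary 3.2 is sharp for arbitrary star-shaped sets given by their projections, where $d_Q^2$ need not be smooth. The second is the exact joint dependence on $\kappa$ and on the parameter of the larger quasar-convex classes of [11].
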